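\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\g}{\mathfrak g}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Symmetry Criterion for Tangent-Linearized Gaussian\\
Conditioning on Networks of Bounded Treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
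Estimators on manifolds usually report tangent-space Gaussians, and a natural way to vet them is to check that each uncertainty is small on the scale of the constraint. We determine the manifolds for which such a check remains valid when arbitrarily many variables are constrained at once. The model is a Gaussian network of isotropic relative measurements with zero residuals, in which every variable is conditioned onto the same compact connected smooth manifold. Small marginal and measurement variances guarantee calibrated marginals on every class of bounded treedepth, uniformly in the number of variables, if and only if at each point the Euclidean symmetries of the manifold fixing that point have no common nonzero fixed tangent vector. When this holds, as it does for spheres and rotation groups, the $W_2$ error is $O(h^5\sqrt r)$ standard deviations, where $r$ bounds the variances, $h$ is the treedepth, and $h^5\sqrt r$ is small. When it fails, there are networks of fixed treedepth and arbitrarily small variances whose exact and linearized marginals are asymptotically singular.
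\end{abstract}

\section{Introduction}\label{sec:intro}
A factor-graph estimator couples many variables, and each may carry its own nonlinear constraint, such as unit norm, orthogonality or contact. Uncertainty is extracted by linearizing all the constraints together and reading off Gaussian marginals~\cite{isam2}. Guo, Forbes and Barfoot~\cite{guo} gave the conditioning identities for this procedure. Seo, Lee and Sim~\cite{seo} bounded its error in the $2$-Wasserstein distance $W_2$ and proposed a runtime test, applied one variable at a time: accept the tangent Gaussian when the standard deviation and the offset of the mean are both small compared with the reach of the constraint. They point out that errors may compound across coupled variables and long horizons, and they leave joint diagnostics open.

A solver, however, conditions on all of its constraints at once. We therefore ask: \textbf{for which manifolds does a test on individual variances certify jointly conditioned marginals, however many variables there are?}

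We study the setting most favorable to the test. The measurements are isotropic with zero residuals, all variables share one constraint manifold $\M$, and the ambient mean is feasible. The offset is then zero, and the linearization point is the unique global maximum of the conditioned density. The answer turns out to depend on the symmetry group of $\M$, and curvature and reach bounds do not determine it. Call $\M$ \emph{balanced} if, at every point, the Euclidean symmetries of $\M$ fixing that point have no common nonzero fixed tangent vector. For compact connected smooth $\M$, and networks in which every marginal and measurement variance is at most $r$, we prove the following.
\begin{itemize}
\item \textbf{Stability.} If $\M$ is balanced, each linearized marginal is accurate to $Ch^5\sqrt r$ standard deviations in $W_2$, provided $h^5\sqrt r$ is small. Here $h$ is the treedepth, the least height of an elimination tree. The bound does not involve the number of variables, the degrees or the condition number. For a trajectory with $k$ loop closures, $h$ can be replaced by $k+1$, whatever the horizon.
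\item \textbf{Instability.} If $\M$ is not balanced, no threshold on $r$ is safe. For every $r>0$ there are networks, of a treedepth depending only on $\M$, on which the exact and linearized marginals have total variation distance arbitrarily close to one.
\item \textbf{Examples.} Spheres, rotation groups, Stiefel manifolds and Grassmannians are balanced. Ellipses are not, and neither are some homogeneous manifolds. On an ellipse, calibration can be lost with about $r^{-3/2}$ variables in a tree. On a circle it persists at any fixed treewidth for $\exp(o(r^{-1/10}))$ variables.
\end{itemize}

General bounds for high-dimensional Laplace approximation restrict the dimension, or an effective dimension, relative to the noise level~\cite{tang,katsevich,spokoiny}. Cui, Liu and Tong~\cite{cui} obtain dimension-free bounds for marginals under a locality condition, which they verify for classes of strongly log-concave densities. Our laws have curved compact support and unbounded condition number. They are spin systems with values in $\M$, for which low-temperature expansions and long-range order are known for particular symmetric targets~\cite{bfl,garban,disertori}. Those results reach lattices of large treedepth, which ours do not. To our knowledge, the admissible targets have not been classified before.

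Several ingredients have earlier sources. The failure mechanism is a relative of the Neyman--Scott effect~\cite{neyman} and of order by disorder~\cite{villain}. Rotating all spins by a slowly varying field is a device from proofs of the Mermin--Wagner theorem~\cite{pfister}. The principle that partition functions of graphs detect symmetry groups appears in work of Schrijver~\cite{schrijver} and of Lov\'asz and Szegedy~\cite{lovasz}; we prove the infinitesimal version that we need.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\M\subset\R^m$ is a compact connected $C^\infty$ embedded submanifold without boundary, of dimension $d\ge1$. Integrals over $\M$ use its volume measure, and the origin is placed at the centroid of that measure. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $W_2$ uses the Euclidean distance. The letters $C$ and $c$ denote positive constants that may change between lines. They depend only on $\M$ and on the retraction constant $\kappa_\Psi$ below.

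\paragraph{Symmetries}
Every rigid motion or reflection preserving $\M$ fixes its centroid. The symmetry group is therefore the compact Lie group
\[
G:=\{g\in O(m):g\M=\M\}.
\]
Let $\g$ be its Lie algebra and $G_p$ the stabilizer of $p\in\M$.

\begin{definition}
$\M$ is \emph{balanced} if, for every $p\in\M$, the only vector of $T_p\M$ fixed by all of $G_p$ is zero.
\end{definition}

On a balanced manifold $G$ acts transitively. Indeed, the gradient at $p$ of a smooth $G$-invariant function is fixed by $G_p$, so every such function is constant. Two distinct orbits would be separated by the $G$-average of a bump function. Transitivity implies that $\g p=T_p\M$ and that $|y|$ is constant on $\M$.

\paragraph{Networks}
A \emph{network} is a finite connected graph on $V\cup\{o\}$ with edge weights $c_{ab}>0$. The $n:=|V|$ vertices in $V$ are the variables, and $o$ is the anchor. A scalar-, vector- or matrix-valued function $f$ on the vertices has energy
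\[
\En(f):=\sum_{\text{edges }ab}c_{ab}|f_a-f_b|^2 .
\]
The effective resistance between $a$ and $b$ is the least $R$ such that $|f_a-f_b|^2\le R\,\En(f)$ for all $f$. We write $R_x$ for the resistance between $x$ and $o$. By the star--mesh transformation, minimizing $\En$ over the values at some vertices leaves a form $\sum q_{ab}|f_a-f_b|^2$ with $q_{ab}\ge0$ on the others~\cite{lyons}.

\paragraph{Dissections and treedepth}
A \emph{dissection} of $U\subseteq V$ is built recursively. Its pieces at level $1$ are the connected components of the subgraph induced on $U$. In each piece $I$ one chooses a \emph{pivot} $t\in I$. The components of $I\setminus\{t\}$ are the \emph{children} of $I$, and they are pieces at the next level. The \emph{treedepth} $h$ is the least number of levels in a dissection of $V$. Deleting vertices does not increase it, and treewidth at most $w$ implies $h\le(w+1)\log_2(2n)$~\cite{bodlaender}.

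\subsection{Joint conditioning and its linearization}
Fix $p\in\M$, put $y_o:=p$, and give $(y_a)_{a\in V}\in(\R^m)^V$ the Gaussian density proportional to $e^{-\En(y)/2}$. Each edge is an isotropic relative measurement of variance $1/c_{ab}$, and the marginal at $x$ is $\Nor(p,R_xI_m)$. Surface-measure conditioning onto $\M^V$, in the sense of~\cite{guo,seo}, gives
\begin{equation}\label{eq:joint}
P(dy)\ \propto\ e^{-\En(y)/2}\prod_{a\in V}dy_a,\qquad y\in\M^V .
\end{equation}
Let $P_x$ be its marginal at $x$. After a change of frame at each vertex, \eqref{eq:joint} includes chordal rotation averaging with consistent measurements.

Write $T:=T_p\M$, and let $\Pi$ be the orthogonal projector onto $T$. Conditioning instead onto $(p+T)^V$ gives $y_x-p$ the law $\gamma_x:=\Nor(0,R_xI_T)$. Fix measurable maps $\Psi_p:T_p\M\to\M$ with
\[
|\Psi_p(\xi)-p-\xi|\le\kappa_\Psi|\xi|^2\qquad\text{for all }p\text{ and }\xi,
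\]
for instance the exponential maps. The \emph{tangent-linearized marginal} is $\widehat P_x:=(\Psi_p)_\#\gamma_x$.

\subsection{The classification}
A network \emph{passes the test at level $r$} if $R_x\le r$ for every variable and $1/c_{ab}\le r$ for every edge. This is the test of~\cite{seo}, with an adjustable threshold and applied to the measurements as well as the variables. Calibration concerns error in units of the reported standard deviation, so we set
\[
\Err(r,h):=\sup\frac{W_2(P_x,\widehat P_x)}{\sqrt{R_x}}.
\]
The supremum runs over all $p\in\M$, all networks of treedepth at most $h$ that pass the test at level $r$, and all their variables $x$. There is no bound on $n$.

\begin{theorem}[Symmetry criterion]\label{thm:main}
If $\M$ is balanced, then $\Err(r,h)\le Ch^5\sqrt r$ whenever $h^5\sqrt r\le c$. If $\M$ is not balanced, there is $h_0$ such that $\Err(r,h_0)=\infty$ for every $r>0$. In particular,
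\[
\lim_{r\to0}\Err(r,h)=0\ \text{ for every }h
\quad\Longleftrightarrow\quad
\M\text{ is balanced}.
\]
\end{theorem}

The two assertions follow from Corollary~\ref{cor:graphs} and Theorem~\ref{thm:unstable}.

\section{$W_2$ stability on balanced manifolds}\label{sec:stable}
In this section $\M$ is balanced, and we rescale so that $|y|=1$ on $\M$. We prove a bound for an arbitrary network and then specialize it.

\paragraph{A joint diagnostic}
Fix $x\in V$ and a dissection of $V\setminus\{x\}$. For a piece $I$, let $\ell(I)$ be its level and $\partial I$ the nonempty set of its neighbors outside $I$. The edges meeting $I$ form a connected network on $I\cup\partial I$. Let $\En_I$ be its energy and $\varrho(I)$ its largest effective resistance between two vertices. Define
\begin{equation}\label{eq:theta}
\Theta:=\max\Big\{\sqrt{R_x},\ \max_I\ \ell(I)^4\sqrt{\varrho(I)}\Big\}.
\end{equation}

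\begin{theorem}[$W_2$ stability of joint conditioning]\label{thm:stable}
There is $\Theta_0>0$, depending only on $\M$, such that $\Theta\le\Theta_0$ implies
\[
W_2(P_x,\widehat P_x)\le C\,\Theta\sqrt{R_x}.
\]
Moreover, for $Y\sim P_x$ the law of $\Pi(Y-p)$ is then within $C\Theta$ of $\gamma_x$ in total variation.
\end{theorem}

We integrate out the pieces from the deepest level upward, and track the ratio between the exact result and its Gaussian counterpart.

\paragraph{Correction factors}
Let $I$ be a piece and $B:=\partial I$. For $f$ defined on $B$, let $\|f\|^2$ be the minimum of $\En_I$ over all Euclidean extensions of $f$ to $I$. Thus
\begin{equation}\label{eq:norm}
\|f\|^2=\sum_{\{a,b\}\subseteq B}q_{ab}|f_a-f_b|^2,\qquad q_{ab}\ge0,
\qquad |f_a-f_b|\le\sqrt{\varrho(I)}\,\|f\|.
\end{equation}
Let $\mathbf p$ denote the configuration equal to $p$ everywhere. For $s\in\M^B$ put
\[
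Z_I(s):=\int_{\M^I}e^{-\En_I(s,y)/2}\,dy,
\qquad
u_I(s):=e^{\|s\|^2/2}\,\frac{Z_I(s)}{Z_I(\mathbf p)} .
\]
The \emph{correction factor} $u=u_I$ is smooth and positive, satisfies $u(\mathbf p)=1$, and is invariant under the diagonal action of $G$.

For $\omega\in\g^B$, let $D_\omega$ be differentiation along the flow $s\mapsto(e^{\tau\omega_b}s_b)_{b\in B}$. Then
\begin{equation}\label{eq:lie}
D_\omega D_\xi-D_\xi D_\omega=D_{[\xi,\omega]},
\qquad D_Xu=0\ \text{ for constant }X,
\qquad D_\omega u(\mathbf p)=0 .
\end{equation}
The second identity is invariance. The third holds because the gradient of $u$ at $\mathbf p$ in any one variable is fixed by $G_p$, and $\M$ is balanced.

Call $\omega$ \emph{grounded} if $\omega_b=0$ for some $b\in B$. By \eqref{eq:norm}, such a field satisfies $|\omega|_\infty:=\max_b|\omega_b|\le\sqrt{\varrho(I)}\|\omega\|$. Let $A\ge1$ be the constant supplied by Lemma~\ref{lem:taylor}. For $\eps,\eta>0$, we say that $u$ is \emph{$(\eps,\eta)$-controlled} if, for all $s\in\M^B$,
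\begin{align}
|u(s)-1|&\le A\eps\,\|s\|^2\,e^{\eta\|s\|^2},\tag{H0}\label{H0}\\
|D_\omega u(s)|&\le A\eps\,\|s\|\,\|\omega\|\,e^{\eta\|s\|^2}
&&\text{for all }\omega,\tag{H1}\label{H1}\\
|D_\omega^2u(s)|&\le \eps\,\|\omega\|^2\,e^{\eta\|s\|^2}
&&\text{for all grounded }\omega.\tag{H2}\label{H2}
\end{align}

\begin{lemma}[Lower-order bounds near the diagonal]\label{lem:taylor}
There are $A\ge1$ and $c_0>0$, depending only on $\M$, with the following property. If $u_I$ satisfies \eqref{H2} everywhere and $\lambda\ge\sqrt{\varrho(I)}$, then \eqref{H0} and \eqref{H1} hold at every $s$ with $\lambda\|s\|\le c_0$.
\end{lemma}

\begin{proof}
Fix $b\in B$. All the inequalities are invariant under $(s,\omega)\mapsto(gs,g\omega g^{-1})$, so we may assume $s_b=p$. Choose a complement $\mathfrak m$ in $\g$ of $\{X:Xp=0\}$. The map $X\mapsto e^Xp$ on $\mathfrak m$ is a chart near $0$, and $|X|\le C|Xp|$ on $\mathfrak m$. Since $|s_a-p|\le c_0$, for small $c_0$ we can write $s_a=e^{\xi_a}p$ with $\xi_a\in\mathfrak m$, $|\xi_a|\le Cc_0$ and $\xi_b=0$.

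For $0\le\tau\le1$ let $s^\tau_a:=e^{\tau\xi_a}p$. Given $a,a'\in B$, put $\Delta(\tau):=s^\tau_a-s^\tau_{a'}$ and $\Delta_0:=(\xi_a-\xi_{a'})p$. The derivative of $X\mapsto X(e^{\tau X}-I)$ is $O(|X|)$, so for small $c_0$,
\[
|\Delta'(\tau)-\Delta_0|\le Cc_0|\xi_a-\xi_{a'}|\le\tfrac14|\Delta_0|,
\qquad
|\Delta(\tau)-\tau\Delta_0|\le\tfrac\tau4|\Delta_0|.
\]
It follows that $\langle\Delta,\Delta'\rangle\ge0$ and $|\Delta(1)|\ge\frac34|\Delta_0|$. Squaring and summing with the weights $q_{ab}$ gives
\[
\|s^\tau\|\le\|s\|,\qquad\|\xi\|\le C\|s\|.
\]
Decrease $c_0$ so that $\lambda\|\xi\|\le1$. Taylor's formula along $s^\tau$, with \eqref{eq:lie} and \eqref{H2}, gives $|u(s)-1|\le\frac12\eps\|\xi\|^2e^{\eta\|s\|^2}$. This proves \eqref{H0}.

For \eqref{H1} we may subtract a constant from $\omega$ and work in $\{\omega:\omega_b=0\}$, where $\|\cdot\|$ is a Hilbert norm. Let $\Lambda(\tau)$ be the norm of the functional $\omega\mapsto D_\omega u(s^\tau)$ on this space. Then $\Lambda(0)=0$, and
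\[
\frac{d}{d\tau}D_\omega u(s^\tau)
=\tfrac12(D_\xi D_\omega+D_\omega D_\xi)u(s^\tau)+\tfrac12D_{[\omega,\xi]}u(s^\tau).
\]
By polarization of \eqref{H2}, the first term is at most $\eps\|\xi\|\|\omega\|e^{\eta\|s\|^2}$ in absolute value. For the second, \eqref{eq:norm} gives
\[
\|[\omega,\xi]\|\le2|\omega|_\infty\|\xi\|+2|\xi|_\infty\|\omega\|
\le4\lambda\|\xi\|\|\omega\|\le4\|\omega\|.
\]
Hence $\Lambda(\tau)\le\eps\|\xi\|e^{\eta\|s\|^2}+2\int_0^\tau\Lambda$. Gr\"onwall's inequality yields $\Lambda(1)\le C\eps\|s\|e^{\eta\|s\|^2}$.
\end{proof}

The next lemma is the reason that the number of variables never appears.

\begin{lemma}[Products of arbitrarily many factors]\label{lem:product}
Let $u_1,\dots,u_k$ be $(\eps,\eta)$-controlled correction factors with boundaries $B_i\subseteq B_*$ and seminorms $\|\cdot\|_i$. Suppose $\sum_i\|f\|_i^2\le\|f\|_*^2$ for all $f$ on $B_*$. For $z\in\M^{B_*}$ put
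\[
v(z):=\prod_iu_i(z),\qquad\nu:=\|z\|_*,\qquad E:=e^{(\eta+A\eps)\nu^2}.
\]
If $\|\omega\|_*\le1$ and $|\omega|_\infty\le\lambda$, then
\begin{gather*}
v\le E,\qquad|v-1|\le A\eps\nu^2E,\qquad|D_\omega v|\le A\eps\nu E,\\
|D_\omega^2v|\le\eps\,(1+2A\lambda\nu+A^2\eps\nu^2)\,E .
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{H0}, $0<u_i\le e^{(\eta+A\eps)\|z\|_i^2}$. This gives the first bound, and telescoping the product gives the second. The third follows from \eqref{H1} and the Cauchy--Schwarz inequality $\sum_i\|z\|_i\|\omega\|_i\le\nu$.

On $B_i$ write $\omega=\omega'+X$, where $X$ is one of the values of $\omega$ on $B_i$. Then $\omega'$ is grounded and $\|[\omega',X]\|_i\le2\lambda\|\omega\|_i$. By \eqref{eq:lie}, $D_\omega^2u_i=D_{\omega'}^2u_i+D_{[\omega',X]}u_i$, so
\[
|D_\omega^2u_i|\le\eps\big(\|\omega\|_i^2+2A\lambda\|z\|_i\|\omega\|_i\big)e^{\eta\|z\|_i^2}.
\]
In the Leibniz expansion of $D_\omega^2v$ these terms contribute at most $\eps(1+2A\lambda\nu)E$. The terms with two differentiated factors contribute at most $(A\eps\nu)^2E$.
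\end{proof}

\begin{lemma}[Gaussian mass of the manifold]\label{lem:mass}
For $0<\sigma\le1$ and $a\in\R^m$, the quantity
\[
(2\pi\sigma^2)^{-d/2}\int_\M e^{-|y-a|^2/2\sigma^2}\,dy
\]
is at most $1+C\sigma$. If $a\in\M$, it is at least $1-C\sigma$.
\end{lemma}

\begin{proof}
For $a\in\M$, Laplace's method in a graph chart gives $1+O(\sigma)$, uniformly in $a$ and in $\sigma\le2$. For general $a$, let $a_0\in\M$ be a nearest point and $\tau:=|a-a_0|$. The vector $a-a_0$ is normal at $a_0$, and by compactness the normal part of $y-a_0$ has length at most $\frac12C_1|y-a_0|^2$ for all $y\in\M$. Thus
\[
|y-a|^2\ge\tau^2+(1-C_1\tau)|y-a_0|^2 .
\]
If $C_1\tau\le\frac12$, the quantity is at most $e^{-\tau^2/2\sigma^2}(1+C\tau)(1+C\sigma)$, and $\tau e^{-\tau^2/2\sigma^2}\le\sigma$. Otherwise $|y-a|\ge\tau>1/(2C_1)$ on $\M$, and the quantity is at most $C\sigma^{-d}e^{-c/\sigma^2}\le C\sigma$.
\end{proof}

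\begin{lemma}[Elimination]\label{lem:elim}
There are $\theta\in(0,\frac1{16}]$, $K\ge1$ and $\Theta_0>0$, depending only on $\M$, such that for $\Theta\le\Theta_0$ the correction factor of every piece at level $\ell$ is $(\eps_\ell,\eta_\ell)$-controlled, where
\[
\eps_\ell:=K\Theta/\ell^2,\qquad\eta_\ell:=\theta/\ell .
\]
\end{lemma}

\begin{proof}
We choose $\theta$, then $K$, then $\Theta_0$. In this proof $C$ is independent of all three and of $\ell$. We use downward induction on the level. Let $I$ be a piece at level $\ell$ with boundary $B$ and pivot $t$, and suppose that the claim holds for its children $I_i$, if it has any. Put
\[
\lambda:=\Theta\ell^{-4}\ge\sqrt{\varrho(I)},\qquad
\delta:=\frac{\theta}{4\ell^2},\qquad\eps:=\eps_{\ell+1}.
\]
We will require $A^2K\Theta_0\le\theta/4$ and $\Theta_0\le\min\{(\theta/4)^{3/2},c_0\}$. Then
\begin{equation}\label{eq:small}
A^2\eps\le\delta,\qquad\lambda\le\delta^{3/2},\qquad\eta_{\ell+1}+2\delta\le\eta_\ell .
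\end{equation}

\emph{Step 1: the recursion.}
For $z=(s,y)$, with $s$ on $B$ and $y$ at $t$, set
\[
\|z\|_*^2:=\sum_i\|z\|_i^2+\sum_{b\in B}c_{tb}|y-s_b|^2
=\sum_{\{a,b\}\subseteq B\cup\{t\}}q^*_{ab}|z_a-z_b|^2,
\]
where $c_{tb}=0$ for a missing edge and $q^*_{ab}\ge0$. Define $\sigma^{-2}:=\sum_bq^*_{tb}$ and $\alpha_b:=\sigma^2q^*_{tb}$, so that $\alpha$ is a probability vector on $B$. The indicator of $t$ has seminorm $1/\sigma$, which shows that $\sigma\le\lambda$. Minimizing over Euclidean $y$ gives $\|s\|^2$, so completing the square yields
\[
\nu^2:=\|z\|_*^2=\|s\|^2+|\zeta|^2,\qquad
\zeta:=\frac1\sigma\Big(y-\sum_b\alpha_bs_b\Big).
\]
With $v:=\prod_iu_{I_i}$ and $\Gamma:=e^{-|\zeta|^2/2}$, Fubini's theorem gives
\begin{equation}\label{eq:rec}
u_I(s)=\frac1N\int_\M(v\Gamma)(s,y)\,dy,
\qquad N:=\int_\M(v\Gamma)(\mathbf p,y)\,dy .
\end{equation}

\emph{Step 2: moving the pivot with the boundary.}
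Let $\omega\in\g^B$ be grounded with $\|\omega\|\le1$, and extend it by $\omega_t:=\sum_b\alpha_b\omega_b$. Then $\|\omega\|_*=\|\omega\|\le1$ and $|\omega|_\infty\le\lambda$. Write $D=D_\omega$. Because $e^{\tau\omega_t}$ preserves the volume of $\M$, \eqref{eq:rec} implies
\[
D^ju_I=\frac1N\int_\M D^j(v\Gamma)\,dy,\qquad j=0,1,2.
\]
Direct differentiation gives
\[
D\zeta=\frac1\sigma\sum_b\alpha_b\,\omega_b(y-s_b),\qquad
D^2\zeta=\omega_t^2\zeta+\frac1\sigma\sum_b\alpha_b(\omega_t^2-\omega_b^2)s_b .
\]
For any $f$ on $B\cup\{t\}$, Cauchy--Schwarz gives $\sum_b\alpha_b|f_t-f_b|\le\sigma\|f\|_*$. Applying this to $z$ and to $\omega$, we get $|D\zeta|\le\lambda\nu$ and $|D^2\zeta|\le\lambda^2\nu+2\lambda$. Since $|\zeta|\le\nu$,
\[
|D\Gamma|\le\lambda\nu^2\,\Gamma,\qquad
|D^2\Gamma|\le(\lambda^2\nu^4+2\lambda^2\nu^2+2\lambda\nu)\,\Gamma .
\]
Lemma~\ref{lem:product} applies to $v$, with $E\le e^{(\eta_{\ell+1}+\delta)\nu^2}$, and gives
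\[
|D^2(v\Gamma)|\le
\Big[\eps(1+A^2\eps\nu^2)+2A\eps\lambda(\nu+\nu^3)
+\lambda^2\nu^4+2\lambda^2\nu^2+2\lambda\nu\Big]E\,\Gamma .
\]
By \eqref{eq:small}, the first term in the bracket is at most $\eps e^{\delta\nu^2}$. Using also $\nu^j\le C\delta^{-j/2}e^{\delta\nu^2}$ for $j\le4$, the other terms total at most $C\lambda\delta^{-1/2}e^{\delta\nu^2}$. Similarly,
$|D(v\Gamma)|\le(A\eps\nu+\lambda\nu^2)E\Gamma\le2e^{\delta\nu^2}E\Gamma$. In summary,
\begin{equation}\label{eq:pointwise}
v\Gamma\le e^{\eta_\ell\nu^2}\Gamma,\quad
|D(v\Gamma)|\le2e^{\eta_\ell\nu^2}\Gamma,\quad
|D^2(v\Gamma)|\le\Big(\eps+\frac{C\lambda}{\sqrt\delta}\Big)e^{\eta_\ell\nu^2}\Gamma .
\end{equation}

\emph{Step 3: integration.}
By Lemma~\ref{lem:mass},
\[
\int_\M e^{\eta_\ell\nu^2}\Gamma\,dy
\le e^{\eta_\ell\|s\|^2}(2\pi\sigma^2)^{d/2}(1-2\eta_\ell)^{-d/2}(1+C\sigma).
\]
At $s=\mathbf p$ we have $\nu=|y-p|/\sigma$, and Lemma~\ref{lem:product} gives $|v-1|\le C\delta e^{\nu^2/4}$. Lemma~\ref{lem:mass} then gives $N\ge(2\pi\sigma^2)^{d/2}(1-C\sigma-C\delta)$. Since $\sigma\le\delta\le\eta_\ell=\theta/\ell$, we can fix $\theta$ so small that
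\begin{equation}\label{eq:int}
\frac1N\int_\M e^{\eta_\ell\nu^2}\Gamma\,dy\le\Big(1+\frac1{4\ell}\Big)e^{\eta_\ell\|s\|^2}
\qquad\text{for all }s\in\M^B .
\end{equation}

\emph{Step 4: closing the induction.}
We have $\eps\le(1-\frac1{2\ell})\eps_\ell$ and $\lambda\delta^{-1/2}=2\theta^{-1/2}\Theta\ell^{-3}$. Fix $K\ge3/c_0$ so large that the term $C\lambda\delta^{-1/2}$ in \eqref{eq:pointwise} is at most $\eps_\ell/(4\ell)$. Then \eqref{eq:pointwise} and \eqref{eq:int} give
\[
|D^2u_I(s)|\le\Big(1+\frac1{4\ell}\Big)\Big(1-\frac1{4\ell}\Big)\eps_\ell\,e^{\eta_\ell\|s\|^2},
\]
which proves \eqref{H2}. Lemma~\ref{lem:taylor} gives \eqref{H0} and \eqref{H1} where $\lambda\|s\|\le c_0$. Elsewhere $\|s\|\ge1$ and $\eps_\ell\|s\|\ge c_0K\ge3$. There it suffices that, by \eqref{eq:pointwise} and \eqref{eq:int}, both $|u_I-1|$ and $|Du_I|$ are at most $3e^{\eta_\ell\|s\|^2}$. A general $\omega$ in \eqref{H1} reduces to a grounded one by subtracting a constant.
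\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Write $R=R_x$. The pieces at level $1$ have boundaries in $\{o,x\}$. At boundary values $(p,y)$ their reduced energies, together with the edge $ox$ if present, sum to $\nu^2:=|y-p|^2/R$. Let $v$ be the product of their correction factors. Lemmas~\ref{lem:product} and~\ref{lem:elim} give
\begin{equation}\label{eq:density}
P_x(dy)\ \propto\ v(y)\,e^{-\nu^2/2}\,dy,
\qquad|v-1|\le C\Theta\,\nu^2e^{\nu^2/8}.
\end{equation}
Parametrize a neighborhood $U$ of $p$ as $y=p+\xi+\phi(\xi)$, with $\xi\in T$, $|\xi|<c_1$ and $\phi(\xi)\perp T$. Here $|\phi(\xi)|\le C|\xi|^2$ and the volume factor is $J(\xi)=1+O(|\xi|^2)$. Choose $c_1$ so that $|\phi(\xi)|^2\le|\xi|^2/2$.

Let $\widetilde P$ be the law of $\Pi(Y-p)$ given $Y\in U$. Its density with respect to $\gamma_x$ is proportional to
\[
f:=\mathbf 1_{\{|\xi|<c_1\}}\,v\,J\,e^{-|\phi|^2/2R}.
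\]
With $a:=|\xi|^2/R$, \eqref{eq:density} and $R\le\Theta^2$ imply
$|f-1|\le C\Theta(1+a^2)e^{3a/16}$ on all of $T$. Hence $\|f-1\|_{L^2(\gamma_x)}\le C\Theta$, and after decreasing $\Theta_0$,
\[
\mathrm{KL}(\widetilde P\,\|\,\gamma_x)\le\chi^2(\widetilde P\,\|\,\gamma_x)\le C\Theta^2 .
\]
The normalizing constant in \eqref{eq:density} is thus at least $cR^{d/2}$, so
\[
P_x(\M\setminus U)\le CR^{-d/2}e^{-c/R}\le CR^2 .
\]
These two estimates give the total variation bound.

Talagrand's inequality~\cite{talagrand} states that $W_2^2(Q,\gamma_x)\le2R\,\mathrm{KL}(Q\|\gamma_x)$ for every law $Q$ on $T$. Thus $W_2(\widetilde P,\gamma_x)\le C\Theta\sqrt R$. Conditioning on $U$, dropping the normal part $\phi$, and replacing $p+\xi$ by $\Psi_p(\xi)$ each cost at most $CR$ in $W_2$. Since $R\le\Theta\sqrt R$, the triangle inequality completes the proof.
\end{proof}

\paragraph{Graph specialization}
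The variance test controls $\Theta$ through the shape of the graph alone.

\begin{corollary}\label{cor:graphs}
Let $\M$ be balanced, and let the network pass the test at level $r$. Let $H$ be one of the following:
\begin{enumerate}
\item[(i)] the treedepth $h$;
\item[(ii)] $(w+1)\log_2(2n)$, if the treewidth is at most $w$;
\item[(iii)] $k+1$, if the graph is a path $o,1,\dots,n$ with $k$ additional edges.
\end{enumerate}
If $H^5\sqrt r\le c$, then $W_2(P_x,\widehat P_x)\le CH^5\sqrt{r}\sqrt{R_x}$ for every $x\in V$.
\end{corollary}

\begin{proof}
We first show that every piece satisfies
\begin{equation}\label{eq:diam}
\sqrt{\varrho(I)}\le3\,|\partial I|\sqrt r .
\end{equation}
Let $f$ be real-valued with $\En_I(f)\le1$. Put $g_a:=\dist(f_a,f(\partial I))$ on $I$ and $g:=0$ elsewhere. Then $\En(g)\le1$ and $g_o=0$, so $g_a\le\sqrt{R_a}\le\sqrt r$. Across each edge meeting $I$, $f$ changes by at most $\sqrt r$. By connectedness, every point of $[\min f,\max f]$ is therefore within $\frac32\sqrt r$ of $f(\partial I)$. This proves \eqref{eq:diam}.

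The boundary of a piece at level $\ell$ is contained in $\{o,x\}$ together with $\ell-1$ pivots. Hence $|\partial I|\le2\ell$ and $\ell^4\sqrt{\varrho(I)}\le6\ell^5\sqrt r$. Theorem~\ref{thm:stable} now gives (i) and (ii).

For (iii), in the first $2k$ levels choose an endpoint of an additional edge as pivot whenever the piece contains one. The edges meeting any later piece form a subpath of the trajectory, with total resistance at most $36r$ by \eqref{eq:diam}. In such a piece, find the edge containing the midpoint of the subpath as measured by resistance, and take its endpoints in the piece as the next pivots. Within two levels this at least halves the resistance. Repeating, a piece at level at least $2k+1+2j$ has $\varrho\le36r\,2^{-j}$. Thus $\Theta\le C(k+1)^5\sqrt r$.
\end{proof}

\paragraph{Interpretation}
Each eliminated piece multiplies the Gaussian density by a factor close to one, and there may be any number of such factors. Balance makes each factor stationary at the linearization point. Its deviation from one is then controlled by the quadratic form that the same piece adds to the information matrix. Errors and information accumulate together, and their ratio stays small.

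\section{$W_2$ instability on unbalanced manifolds}\label{sec:unstable}
Now let $p\in\M$, and let $\xi\in T_p\M$ be a nonzero vector fixed by $G_p$. Symmetry no longer forbids a piece from pushing its boundary along $\xi$. We show that some piece does so.

\begin{theorem}[Loss of coverage]\label{thm:unstable}
There is $h_0$, depending only on $\M$ and $p$, with the following property. For every $r>0$ there are a neighborhood $U$ of $p$ and a sequence of networks anchored at $p$, each of treedepth at most $h_0$ and passing the test at level $r$, with a variable $x$ such that
\[
R_x\to0,\qquad\widehat P_x(U)\to1,\qquad P_x(U)\to0 .
\]
In particular, $\TV(P_x,\widehat P_x)\to1$ and $W_2(P_x,\widehat P_x)/\sqrt{R_x}\to\infty$.
\end{theorem}

For real weights $\mathbf c=(c_{ab})$ on the complete graph with vertices $o,x,1,\dots,j$, define
\[
F_{\mathbf c}(y):=\int_{\M^j}\exp\Big(-\frac12\sum_{ab}c_{ab}|z_a-z_b|^2\Big)\,dz_1\cdots dz_j,
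\qquad z_o=p,\quad z_x=y .
\]
The directional derivative $\partial_\xi F_{\mathbf c}(p)$ is an entire function of $\mathbf c$.

\begin{lemma}[Some network exerts a force]\label{lem:force}
For some $j$, the function $\mathbf c\mapsto\partial_\xi F_{\mathbf c}(p)$ is not identically zero.
\end{lemma}

\begin{proof}
Suppose that it vanishes identically for every $j$. For a polynomial $Q$ in $z_o,z_x,z_1,\dots,z_j$, put
\[
\mathcal L(Q):=\frac{d}{d\tau}\Big|_{\tau=0}\int_{\M^j}Q(p,\,p+\tau\xi,\,z_1,\dots,z_j)\,dz .
\]
Differentiating in $\mathbf c$ at $0$ shows that $\mathcal L(Q)=0$ whenever $Q$ is a polynomial in the squared distances $|z_a-z_b|^2$.

Let $z'$ be uniform on $\M$. Since its mean is zero,
\[
\langle z_a,z_b\rangle
=\tfrac12\,\mathbb E\big[|z_a-z'|^2+|z_b-z'|^2-|z_a-z_b|^2\big]-\mathbb E|z'|^2 ,
\]
and the last term is a constant. Using a new integration variable for each factor of a monomial, we see that $\mathcal L$ vanishes on polynomials in the inner products. By the first fundamental theorem for the orthogonal group~\cite{weyl}, these are all the $O(m)$-invariant polynomials in finitely many vectors.

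Let $S$ be any polynomial in $z_o,z_1,\dots,z_j$. With $dg$ denoting Haar measure, apply $\mathcal L$ to the invariant polynomial
\[
Q:=\int_{O(m)}S(gz_o,gz_1,\dots,gz_j)\,\langle gz_x,\xi\rangle\,dg .
\]
This gives
\begin{equation}\label{eq:orth}
\int_{O(m)}\Phi_S(g)\,\langle g\xi,\xi\rangle\,dg=0,
\qquad
\Phi_S(g):=\int_{\M^j}S(gp,gz_1,\dots,gz_j)\,dz .
\end{equation}
As $j$ and $S$ vary, the functions $\Phi_S$ form an algebra containing the constants. They are constant on each coset $gG_p$. Their values determine $gp$ and all moments of the volume measure of $g\M$. A compactly supported measure is determined by its moments, so they determine the pair $(gp,g\M)$, and hence the coset. By the Stone--Weierstrass theorem, they are uniformly dense in $C(O(m)/G_p)$.

Because $G_p$ fixes $\xi$, the function $g\mapsto\langle g\xi,\xi\rangle$ belongs to that space. So \eqref{eq:orth} forces $\int\langle g\xi,\xi\rangle^2\,dg=0$. This is false, since the integrand is continuous and equals $|\xi|^4$ at the identity.
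\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Fix $j$ as in Lemma~\ref{lem:force} and put $h_0:=j+1$. A nonzero entire function cannot vanish on an open set of real weights. We may therefore choose $\mathbf c$ with all $c_{ab}>1/r$ and $\partial_\xi F_{\mathbf c}(p)\ne0$.

Glue $k$ copies of this weighted graph along $o$ and $x$, merging the parallel edges $ox$ by adding their weights. Every variable is joined to $o$ by an edge of weight greater than $1/r$, so the network passes the test at level $r$, and $R_x\le r/k$. Taking $x$ as the first pivot shows that the treedepth is at most $h_0$.

The copies are conditionally independent given $y_x$, so
\[
P_x(dy)\ \propto\ F_{\mathbf c}(y)^k\,dy .
\]
Since $\xi$ is tangent, $p$ does not maximize $F_{\mathbf c}$ on $\M$. Choose a neighborhood $U$ of $p$ with $\sup_UF_{\mathbf c}<\max_\M F_{\mathbf c}$. Then $P_x(U)\to0$ exponentially in $k$. On the other hand, $R_x\to0$ implies that $\widehat P_x$ converges to the point mass at $p$. Thus $W_2(P_x,\widehat P_x)$ stays bounded away from zero, and the remaining claims follow.
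\end{proof}

\paragraph{Interpretation}
The mode of \eqref{eq:joint} is $\mathbf p$ throughout this construction. The displacement comes from the volume available to the other variables, which depends on $y_x$. Adding copies shrinks the reported variance, while the displacement persists. Relinearizing at the mode leaves the approximation unchanged.

\section{Examples}\label{sec:examples}
\subsection{Testing for balance}
\paragraph{Standard state spaces}
Spheres, including the circle and the unit quaternions, are balanced because the stabilizer acts on the tangent space as the full orthogonal group. For $\mathrm{SO}(k)\subset\R^{k\times k}$, left multiplication is transitive, and transposition fixes the identity and acts as $-1$ on its tangent space. For a Grassmannian, embedded as projection matrices, conjugation by $2P-I$ plays the same role at $P$.

For the Stiefel manifold of $j$-frames in $\R^k$ with $j<k$, the maps $y\mapsto\operatorname{diag}(a,b)\,y\,a^\top$, with $a\in O(j)$ and $b\in O(k-j)$, fix the standard frame and no common nonzero tangent vector there. Products of balanced manifolds are balanced.

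\paragraph{Hypersurfaces}
A balanced manifold lies in a sphere, so a closed connected hypersurface is balanced only if it is a round sphere. Arbitrarily small smooth deformations of a sphere therefore fall under Theorem~\ref{thm:unstable}, although their curvature and reach are arbitrarily close to those of the sphere.

\paragraph{A homogeneous manifold that is not balanced}
Let $\mathrm{Sym}_0$ be the space of traceless symmetric $3\times3$ matrices. Take $a_0=(2,1,1)^\top$, $S_0=\operatorname{diag}(1,2,-3)$, and
\[
\M:=\{(ga_0,\,gS_0g^\top):g\in\mathrm{SO}(3)\}\subset\R^3\oplus\mathrm{Sym}_0 .
\]
By Schur orthogonality, the covariance of the uniform law on $\M$ equals $2$ on $\R^3$ and $14/5$ on $\mathrm{Sym}_0$. Every symmetry therefore preserves both summands. It also preserves the third moment, whose restriction to $\R^3\times\R^3\times\mathrm{Sym}_0$ is $(a,b,S)\mapsto\frac35a^\top Sb$. So every symmetry has the form $(a,S)\mapsto(Oa,OSO^\top)$ with $O\in O(3)$. If it fixes $S_0$ then $O$ is diagonal, and if it also fixes $a_0$ then $O=I$. The stabilizer is trivial, so transitivity alone does not suffice in Theorem~\ref{thm:main}.

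\subsection{Failure sizes for plane curves}
Let $\M$ be a closed plane curve with curvature $\kappa$, and let $p$ be a point where the arclength derivative $(\kappa^2)'(p)$ is nonzero. Every noncircular ellipse has such points. Join $o$ to $x$, and attach $k$ leaves to $x$, with every edge of variance $r$. The network is a tree of treedepth $2$, it passes the test at level $2r$, and $R_x=r$ for every $k$.

\begin{proposition}\label{prop:curve}
Let $r\to0$. If $kr^{3/2}\to\beta<\infty$, the signed arclength from $p$ to $Y\sim P_x$, divided by $\sqrt r$, converges in law to $\Nor\big(\beta(\kappa^2)'(p)/8,\,1\big)$. If $k=\lceil r^{-2}\rceil$, then $\liminf W_2(P_x,\widehat P_x)>0$.
\end{proposition}

\begin{proof}
An arc of signed length $\tau$ starting at $y$ has squared chord length
$\tau^2-\kappa(y)^2\tau^4/12+b(y)\tau^5+O(\tau^6)$, with $b$ bounded. The odd term integrates to zero at leading order, so Laplace's method gives, uniformly in $y$,
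\[
\int_\M e^{-|y-z|^2/2r}\,dz=\sqrt{2\pi r}\,\exp\Big(\frac{r\kappa(y)^2}8+O(r^2)\Big).
\]
This curvature correction is also found in~\cite{sww}. Hence
\[
P_x(dy)\ \propto\ \exp\Big(-\frac{|y-p|^2}{2r}+\frac{kr\,\kappa(y)^2}8+O(kr^2)\Big)\,dy .
\]
In the first regime, write the arclength of $y$ as $\sqrt r\,a$ and subtract the constant $kr\kappa(p)^2/8$ from the exponent. The result converges to $-a^2/2+\beta(\kappa^2)'(p)a/8$ and is at most $-ca^2+C_\beta(1+|a|)$. Dominated convergence gives the first claim. In the second regime, $P_x$ concentrates near the minimizers of $|y-p|^2/2-\kappa(y)^2/8$. These form a closed set that excludes $p$, whereas $\widehat P_x$ concentrates at $p$.
\end{proof}

\section{Discussion}\label{sec:discussion}
\paragraph{Using the criterion}
Within this model, the geometric check is made once for each constraint type. If $\M$ is balanced, \eqref{eq:theta} is a joint diagnostic that uses only the edge weights and an elimination tree. If $\M$ is not balanced, lowering the variance threshold cannot make the test sound at all sizes and depths. A valid test must also account for the accumulated volume effect of the other constraints.

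\paragraph{Projection and conditioning}
The experiments in~\cite{seo} found conditioning to be more fragile than projection. With many variables, the two operations can differ completely. Euclidean projection onto $\M^V$ acts on each variable separately, so its single-variable bound applies at every network size and for every $\M$. Conditioning reweights the joint law, and Theorem~\ref{thm:unstable} shows that no such bound exists for it on an unbalanced manifold.

\paragraph{Limitations}
The stability results assume isotropic measurements, zero residuals and a common constraint manifold. Their constants are not numerical, so they do not address the particular threshold proposed in~\cite{seo}. The instability theorem applies to any larger model class that contains these networks, but it gives no explicit size or depth outside examples such as Proposition~\ref{prop:curve}. We have not optimized the power of $h$. We do not know whether, for general balanced manifolds, the dependence on $h$ or the test on individual measurement variances can be removed.

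\section{Conclusion}\label{sec:conclusion}
For isotropic zero-residual Gaussian networks conditioned onto a common compact connected smooth manifold, small marginal and measurement variances certify the tangent-linearized marginals at all sizes, on every class of bounded treedepth, exactly when the manifold is balanced. In that case the guarantee also covers arbitrarily long trajectories with a fixed number of loop closures. Otherwise some network of fixed depth exerts a tangential force at the mode, and repeating that network drives the coverage of the linearized marginal to zero.

\begin{thebibliography}{99}\small
\bibitem{isam2} M.~Kaess, H.~Johannsson, R.~Roberts, V.~Ila, J.~Leonard, and F.~Dellaert, ``iSAM2: Incremental smoothing and mapping using the Bayes tree,'' \emph{Int. J. Robot. Res.}, vol.~31, 2012.
\bibitem{guo} Z.~C. Guo, J.~R. Forbes, and T.~D. Barfoot, ``Marginalizing and conditioning Gaussians onto linear approximations of smooth manifolds with applications in robotics,'' in \emph{Proc. IEEE ICRA}, 2025.
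\bibitem{seo} J.~Seo, H.~Lee, and J.~Sim, ``Distributional stability of tangent-linearized Gaussian inference on smooth manifolds,'' arXiv:2602.19179, 2026.
\bibitem{tang} Y.~Tang and N.~Reid, ``Laplace and saddlepoint approximations in high dimensions,'' arXiv:2107.10885, 2021.
\bibitem{katsevich} A.~Katsevich, ``The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction,'' arXiv:2306.07262, 2023.
\bibitem{spokoiny} V.~Spokoiny, ``Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation,'' arXiv:2204.11038, 2022.
\bibitem{cui} T.~Cui, S.~Liu, and X.~T. Tong, ``Stein's method for marginals on large graphical models,'' arXiv:2410.11771, 2024.
\bibitem{bfl} J.~Bricmont, J.-R. Fontaine, J.~L. Lebowitz, E.~H. Lieb, and T.~Spencer, ``Lattice systems with a continuous symmetry III,'' \emph{Comm. Math. Phys.}, vol.~78, 1981.
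\bibitem{garban} C.~Garban and T.~Spencer, ``Continuous symmetry breaking along the Nishimori line,'' \emph{J. Math. Phys.}, vol.~63, 2022.
\bibitem{disertori} M.~Disertori and M.~Mihailescu, ``Asymptotic long-range order for the XY-model on random geometric graphs,'' arXiv:2609.02618, 2026.
\bibitem{neyman} J.~Neyman and E.~L. Scott, ``Consistent estimates based on partially consistent observations,'' \emph{Econometrica}, vol.~16, 1948.
\bibitem{villain} J.~Villain, R.~Bidaux, J.-P. Carton, and R.~Conte, ``Order as an effect of disorder,'' \emph{J. Physique}, vol.~41, 1980.
\bibitem{pfister} C.-E. Pfister, ``On the symmetry of the Gibbs states in two dimensional lattice systems,'' \emph{Comm. Math. Phys.}, vol.~79, 1981.
\bibitem{schrijver} A.~Schrijver, ``Tensor subalgebras and first fundamental theorems in invariant theory,'' \emph{J. Algebra}, vol.~319, 2008.
\bibitem{lovasz} L.~Lov\'asz and B.~Szegedy, ``The automorphism group of a graphon,'' \emph{J. Algebra}, vol.~421, 2015.
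\bibitem{lyons} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{bodlaender} H.~L. Bodlaender, J.~R. Gilbert, H.~Hafsteinsson, and T.~Kloks, ``Approximating treewidth, pathwidth, frontsize, and shortest elimination tree,'' \emph{J. Algorithms}, vol.~18, 1995.
\bibitem{talagrand} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{weyl} H.~Weyl, \emph{The Classical Groups: Their Invariants and Representations}. Princeton University Press, 1939.
\bibitem{sww} O.~G. Smolyanov, H.~von Weizs\"acker, and O.~Wittich, ``Chernoff's theorem and discrete time approximations of Brownian motion on manifolds,'' \emph{Potential Anal.}, vol.~26, 2007.
\end{thebibliography}

\end{document}
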